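\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Sharp Fifth-Root Law for the Progressive Entropy of Compact Operators with Applications to Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Allard and B\"olcskei obtained a two-term expansion of the entropy of a compact operator with eigenvalues $c_1n^{-\alpha_1}+c_2n^{-\alpha_2}+o(n^{-\alpha_2})$, provided $\alpha_2<\alpha_1+1/2$. We show that a single code attains this expansion at all accuracies simultaneously whenever $\alpha_2<\alpha_1+4/5$, and that $4/5$ is optimal. The reason is an exact law: for operators with regular spectrum, serving all accuracies with one bit stream costs an explicit universal constant times the fifth root of the entropy.
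\end{abstract}

\section{Introduction}

The entropy of a compact operator is the number of bits needed to describe the image of the unit ball to a prescribed accuracy. Classical bounds in terms of the eigenvalues determine the entropy numbers up to constant factors \cite{CS}. Allard and B\"olcskei \cite{AB} found the first two terms of the asymptotic expansion exactly. In these results, every accuracy has a covering of its own, and a coarse description need not be part of a finer one.

A stronger requirement is that each element be assigned one infinite bit sequence whose truncations are all nearly optimal. Such codes are called progressive. They are known to attain the order of the entropy of Besov balls \cite{CDDD} and, to first order, the rate-distortion function of Gaussian sources \cite{EC,NW}. Second-order rates for two-stage codes, and codes with a growing number of stages, are studied in \cite{NIW}.

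We determine the cost of this requirement, including the constant, for compact operators with regular spectrum (Theorem~\ref{thm:main}). As a consequence, the main theorem of \cite{AB} holds with a stronger conclusion and on a larger range of exponents, and the new range is optimal for that conclusion (Theorem~\ref{thm:two}). We then apply the results to unit balls in Sobolev spaces.

\subsection{Notation and terminology}

The positive integers are denoted by $\N^*$, the binary and natural logarithms by $\log$ and $\ln$, and the Euclidean norm by $|\cdot|$. We put $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$. A word of $m$ bits has length $m\ln(2)$ \emph{nats}. The letter $C$ stands for a constant that may change from line to line. It never depends on the element being encoded.

\section{Progressive entropy of compact operators}

Throughout, $T$ is a positive self-adjoint compact operator on a separable real Hilbert space $\mathcal H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. In an eigenbasis, the image of the unit ball is $\E=\{x\mid\sum_ix_i^2/\lambda_i^2\le1\}$.

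\begin{definition}[Entropy and entropy numbers]
The entropy $H(\eps;T)$ is the binary logarithm of the least number of closed balls of radius $\eps$ that cover $\E$. The entropy numbers are $\eps_m(T)=\inf\{\eps>0\mid H(\eps;T)\le m\}$.
\end{definition}

\begin{definition}[Progressive codes]
A progressive code for $T$ consists of an encoder, which maps each $x\in\E$ to an infinite bit sequence, and a decoder, which maps finite words to $\mathcal H$. Let $\hat x_m$ be the output of the decoder on the first $m$ bits assigned to $x$. The errors and the length function of the code are
\[
e_m=\sup_{x\in\E}\,\sup_{k\ge m}\|x-\hat x_k\|,\qquad L(\eps)=\inf\{m\mid e_m\le\eps\}.
\]
\end{definition}

We work with the eigenvalue-counting function and the volume bound,
\[
M(\theta)=\#\{n\mid\lambda_n\ge\theta\},\qquad
V(\eps)=\sum_n\ln_+\frac{\lambda_n}{\eps}=\int_\eps^\infty M(\theta)\frac{d\theta}{\theta}.
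\]
A comparison of volumes in the first $M(\eps)$ coordinates shows that every progressive code satisfies
\begin{equation}\label{eq:vol}
V(\eps)\le\ln(2)H(\eps;T)\le\ln(2)L(\eps).
\end{equation}

Let us recall the closest earlier results. Suppose that
\begin{equation}\label{eq:eig}
\lambda_n=c_1n^{-\alpha_1}+c_2n^{-\alpha_2}+o(n^{-\alpha_2}),\qquad c_1,\alpha_1>0,\quad c_2\in\R.
\end{equation}
If $\alpha_1<\alpha_2<\alpha_1+1/2$, or if $\alpha_1=\alpha_2$ and $c_2=0$, then \cite[Theorem~3]{AB}, which builds on \cite{AB2}, states with $\kappa=\alpha_2-\alpha_1$ that
\begin{align}
H(\eps;T)&=\frac{\alpha_1c_1^{1/\alpha_1}}{\ln(2)}\,\eps^{-\frac1{\alpha_1}}
+\frac{c_2\,c_1^{(1-\alpha_2)/\alpha_1}}{(1-\kappa)\ln(2)}\,\eps^{-\frac{1-\kappa}{\alpha_1}}
+o\Big(\eps^{-\frac{1-\kappa}{\alpha_1}}\Big),\label{eq:H}\\
\eps_m(T)&=c_1\Big(\frac{\alpha_1}{m\ln(2)}\Big)^{\alpha_1}
+\frac{c_2}{1-\kappa}\Big(\frac{\alpha_1}{m\ln(2)}\Big)^{\alpha_2}+o(m^{-\alpha_2}).\label{eq:em}
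\end{align}
Allard \cite[Theorem~2]{A} subsequently bounded $\ln(2)H-V$ for much more general spectra; see \cite{DPP} for earlier work in finite dimensions. Under \eqref{eq:eig}, his bound is $O(V^{1/2}\ln V)$, which again requires $\kappa<1/2$. None of these results provides an upper bound on $L$.

We say that $T$ has \emph{regular spectrum} if, for some $C^1$ function $\psi$ that is positive at large arguments,
\begin{equation}\label{eq:reg}
M(e^{-y})=\psi(y)+o\big(\psi(y)^{3/5}\big)\quad\text{and}\quad\frac{\psi'(y)}{\psi(y)}\to\beta\in(0,\infty),\qquad y\to\infty.
\end{equation}
The constant in our main result is
\begin{equation}\label{eq:cstar}
c_*\coloneqq\inf_\omega\,\sup_{t\in\R}\Big[\omega(t)+\int_{-\infty}^t\frac{du}{\omega(u)^2}-\frac{t^2}2\Big],
\end{equation}
where $\omega$ ranges over the positive continuous functions on $\R$. The choice $\omega=1+t^2/2$ gives $c_*\le1+\pi/\sqrt2$. If the supremum equals $c$, then $\omega\le c+t^2/2$, so that $c\ge\int_{-\infty}^0(c+u^2/2)^{-2}du$. Hence $c_*\ge(\pi^2/8)^{1/5}>1$.

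\begin{theorem}\label{thm:main}
If $T$ has regular spectrum, then
\begin{equation}\label{eq:main}
\inf\ \limsup_{\eps\to0}\ \frac{\ln(2)L(\eps)-V(\eps)}{V(\eps)^{1/5}}=\pi^{4/5}c_*,
\end{equation}
where the infimum is over all progressive codes for $T$. The same holds with $\ln(2)H(\eps;T)$ in place of $V(\eps)$.
\end{theorem}

The following heuristic explains the exponent. In effective dimension $N$, the logarithm of the decoding error, multiplied by $N$, fluctuates like a Brownian motion as the bits arrive. Confining it to a strip of width $\rho$ during $\tau$ nats costs $\pi^2\tau/\rho^2$ extra nats. However, an element of $\E$ need only be hard to encode near one accuracy, and at a distance of $\tau$ nats from there it leaves about $\tau^2/N$ nats to spare. The balance $\rho\approx\tau/\rho^2\approx\tau^2/N$ gives $\rho\approx N^{1/5}$. The confinement cost, and the change of measure and second moment argument used in Lemma~\ref{lem:ball}, are familiar from branching processes with a barrier \cite{Kesten,FZ,Jaffuel}. Integral conditions of the type in \eqref{eq:cstar} also occur there \cite{Jaffuel,Mallein}.

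\begin{proof}
By scaling, assume $\lambda_1=1$. Condition \eqref{eq:reg} gives $V\sim M/\beta$ and $M(\theta)\le C\theta^{-A}$ with $A=\beta+1$. The last assertion therefore follows from \eqref{eq:main}, \eqref{eq:vol}, and Lemma~\ref{lem:crude}(i) in the Appendix.

To a level $\xi\in(0,1]$ we associate
\begin{equation}\label{eq:scale}
N=M(\xi),\qquad\rho=(\pi^4N/\beta)^{1/5},
\end{equation}
and we describe any other level $\theta$ by the coordinates $s=\ln(\xi/\theta)$ and $t=\pi^2Ns/\rho^3$. Note that $\beta Ns^2=\rho t^2$. As $\xi\to0$, we have $\rho\sim(\pi^4V(\xi))^{1/5}$ and, by \eqref{eq:reg}, uniformly for bounded $s,s'$,
\begin{equation}\label{eq:local}
M(\xi e^{-s'})-M(\xi e^{-s})=(1+o(1))N(e^{\beta s'}-e^{\beta s})+o(N^{3/5}).
\end{equation}

\emph{Lower bound.} Suppose that for some code the upper limit in \eqref{eq:main} is less than $\pi^{4/5}c$, where $0<c<c_*$. By \eqref{eq:local}, uniformly for bounded $t$,
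\[
V(\theta)-\sum_{i\le N}\ln\frac{\lambda_i}\theta=\int_0^s\big(M(\xi e^{-y})-N\big)dy=\frac{\rho t^2}2+o(\rho).
\]
Put $g(t)=c+t^2/2$. On any bounded $t$-interval and for all small $\xi$, we get
\begin{equation}\label{eq:budget}
\ln(2)L(\theta)\le\sum_{i\le N}\ln\frac{\lambda_i}\theta+\rho g(t).
\end{equation}
Choose $\zeta>0$ with $c+4\zeta<c_*$, and $t_-<0$ with $\int_{-\infty}^{t_-}4u^{-4}du\le\zeta$. Let $\omega$ be the maximal positive solution, for $t\ge t_-$, of $\omega'=t-\omega^{-2}$ with $\omega(t_-)=g(t_-)+3\zeta$. Thus
\[
\omega(t)+\int_{t_-}^t\omega^{-2}=g(t)+3\zeta.
\]
If $\omega$ existed for all $t\ge t_-$, its extension by $g+3\zeta$ to the left would show that $c_*\le c+4\zeta$. Its interval of existence is therefore bounded. As $\omega\le g+3\zeta$, it must take arbitrarily small values, so $\omega(t_+)=\zeta$ for some $t_+>t_-$. Lemma~\ref{lem:lower} now contradicts \eqref{eq:budget}.

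\emph{Upper bound.} Fix $c>c_*$. For every sufficiently small $\delta>0$, there is a piecewise continuous $\omega$, bounded above and below by positive multiples of $1+|t|$, such that
\begin{equation}\label{eq:omega}
\omega(t)+\int_{-\infty}^t\omega^{-2}\le c+(1-3\delta)\frac{t^2}2,\qquad t\in\R.
\end{equation}
Indeed, take a nearly optimal function in \eqref{eq:cstar} and replace it by $a\,\omega(t/a^3)$, with $a>1$ close to $1$. The left-hand side is then at most $c'+a^{-5}t^2/2$ for some $c'\in(0,c)$. Let $4\delta\le1-a^{-5}$. Replacing $\omega(t)$ by $|t|$ for $|t|>K$, where $K\ge\max\{2/\delta,2/(c-c')\}$, yields \eqref{eq:omega}.

We use the decoder of Lemma~\ref{lem:stages}. It lets the encoder choose, depending on $x\in\E$, an index $p\in\N^*\cup\{\infty\}$ beyond which the description of the coordinates is postponed. Put $\mu_i=\lambda_i$ for $i\le p$ and $\mu_i=\lambda_i/2$ for $i>p$, and let
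\begin{equation}\label{eq:RD}
R(\theta)=\sum_i\ln_+\frac{\mu_i}\theta,\qquad D(\theta)^2=\sum_i\min\{1,\theta/\mu_i\}^2x_i^2.
\end{equation}
The encoder also chooses widths $w_j>0$ and levels $1=\theta_0>\theta_1>\cdots$ tending to zero, with $\Delta_j\coloneqq\ln(\theta_j/\theta_{j+1})\le1$. For $\theta\in[\theta_{j+1},\theta_j]$, the squared error is then at most $D(\theta)^2+\theta^{A+2}$ from $R(\theta)+X_j$ nats on, where
\begin{equation}\label{eq:X}
X_j=F_j+w_j+\sum_{k\le j}\Big(\frac{\pi^2M(\theta_k)\Delta_k}{w_k^2}+C\ln\frac3{\theta_k}\Big),\qquad
F_j=\sum_{\theta_{j+1}\le\mu_i<\theta_j}\ln\frac{\mu_i}{\theta_{j+1}}.
\end{equation}

Given $x$, take $p$ and $\xi$ from Lemma~\ref{lem:slack}. Let $s_j,t_j$ be the coordinates of $\theta_j$ relative to $\xi$, and define the levels and widths by
\[
\Delta_j=\frac{\min\{1,|s_j|+N^{-2/5}\}}{\ln(3/\theta_j)},\qquad
w_j=\begin{cases}\rho\,\omega(t_j),&|s_j|\le1,\\ M(\theta_j)^{1/2},&|s_j|>1.\end{cases}
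\]
We estimate $X_j$ for $\theta\in[\theta_{j+1},\theta_j]$ as $\theta\to0$. All estimates are uniform in $x$.

Indices $k\le j$ with $|s_k|\le1$ occur only if $\theta\le e\xi$, in which case $N=O(M(\theta))$. Their number is $O(\ln(2N)\ln(3/\theta))$, because $|s_k|+N^{-2/5}$ varies geometrically on either side of $s=0$. The number of other indices $k\le j$ is $O(\ln^2(3/\theta))$. Hence all logarithmic terms in \eqref{eq:X}, together with all summands having $|s_k|>1$, contribute $O(\ln^3(3/\theta))$. The rest of the sum is
\begin{equation}\label{eq:riemann}
\rho\sum_{k\le j,\ |s_k|\le1}\frac{M(\theta_k)}N\,\frac{t_{k+1}-t_k}{\omega(t_k)^2}.
\end{equation}
For bounded $N$, this is bounded. As $N\to\infty$, we have $t_{k+1}-t_k=o(1+|t_k|)$, while $M(\theta_k)/N$ is bounded and tends to $1$ for bounded $t_k$. Since $\omega(t)^{-2}\le C(1+|t|)^{-2}$, the Riemann sum \eqref{eq:riemann} is at most $\rho\int_{-\infty}^{t_j}\omega^{-2}+o(\rho)$.

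Let $s_0$ and $\Sigma$ be as in Lemma~\ref{lem:slack}. If $|s|\ge s_0$, we use $F_j\le\Delta_jM(\theta_{j+1})=o(M(\theta))$ and $w_j=O(M(\theta)^{3/5})$ to obtain $X_j=o(M(\theta))$. Thus $X_j\le\Sigma(\theta)$ for small $\theta$. If $|s|\le s_0$, then \eqref{eq:local} gives
\[
F_j\le C\Delta_j\big(N\Delta_j+N^{3/5}\big)=o\big(\rho(1+t^2)\big).
\]
By \eqref{eq:omega} at $t_j$ and Lemma~\ref{lem:slack}, it follows that
\[
X_j\le\rho\Big[c+(1-3\delta)\frac{t^2}2+o(1+t^2)\Big]\le\Sigma(\theta)+(c+o(1))\rho.
\]

Finally, given $\eps\le1$, let $\theta\in(0,1]$ solve $D(\theta)^2+\theta^{A+2}=\eps^2$. Then
\[
V(\eps)\ge V(\theta)+M(\theta)\ln\frac\theta\eps\ge V(\theta)+\frac{M(\theta)}2\Big(1-\frac{\eps^2}{\theta^2}\Big)\ge R(\theta)+\Sigma(\theta)-C.
\]
If $|s|\le s_0$ and $\theta$ is small, then $\eps\le e^{2\delta}\xi$, and so $\rho\le(e^{2\beta\delta/5}+o(1))(\pi^4V(\eps))^{1/5}$. There is consequently a $\theta^\circ>0$, independent of $x$, such that in both cases
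\[
R(\theta)+X_j\le V(\eps)+c\,e^{\beta\delta}(\pi^4V(\eps))^{1/5}+C\qquad\text{if }\theta<\theta^\circ.
\]
If $\theta\ge\theta^\circ$, the left-hand side is bounded uniformly in $x$, so the inequality persists with a larger $C$. Hence the right-hand side bounds $\ln(2)L(\eps)$, up to one bit. Letting $\delta\to0$ and $c\to c_*$ completes the proof.
\end{proof}

We now return to \eqref{eq:H} and \eqref{eq:em}. The next result contains \cite[Theorem~3]{AB} and needs no assumption beyond \eqref{eq:eig}.

\begin{theorem}\label{thm:two}
Assume \eqref{eq:eig}, where either $\alpha_1<\alpha_2<\alpha_1+1$, or $\alpha_1=\alpha_2$ and $c_2=0$. Then \eqref{eq:H} and \eqref{eq:em} hold. A progressive code for which they hold with $L(\eps)$ and $e_m$ in place of $H(\eps;T)$ and $\eps_m(T)$ exists if and only if
\[
\alpha_2<\alpha_1+4/5.
\]
\end{theorem}

\begin{proof}
Put $\nu(\theta)=(c_1/\theta)^{1/\alpha_1}$. Inserting \eqref{eq:eig} into $\lambda_{M(\theta)+1}<\theta\le\lambda_{M(\theta)}$, and then integrating, gives
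\[
M=\nu+\frac{c_2}{\alpha_1c_1}\nu^{1-\kappa}+o(\nu^{1-\kappa}),\qquad
V=\alpha_1\nu+\frac{c_2}{c_1(1-\kappa)}\nu^{1-\kappa}+o(\nu^{1-\kappa}).
\]
So \eqref{eq:H} is equivalent to $\ln(2)H-V=o(V^{1-\kappa})$, which holds by \eqref{eq:vol} and Lemma~\ref{lem:crude}(i). Likewise, $L$ has this expansion exactly when
\begin{equation}\label{eq:goal}
\ln(2)L-V=o(V^{1-\kappa}).
\end{equation}
For $\kappa<2/5$, such a code is supplied by Lemma~\ref{lem:crude}(ii). For $\kappa\ge2/5$, the two-term expansion of $M$ shows that $T$ has regular spectrum. By Theorem~\ref{thm:main}, \eqref{eq:goal} is then attainable if and only if $1-\kappa>1/5$.

The functions $\eps_m(T)$ and $e_m$ are generalized inverses of the monotone functions $H$ and $L$. With $\nu_0=m\ln(2)/\alpha_1$, the relation $m\ln(2)=V(\eps)+o(\nu(\eps)^{1-\kappa})$ is equivalent to
\[
\nu(\eps)=\nu_0\Big(1-\frac{c_2+o(1)}{\alpha_1c_1(1-\kappa)}\,\nu_0^{-\kappa}\Big).
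\]
Since $\eps=c_1\nu^{-\alpha_1}$, and rounding $m$ is negligible for $\kappa<1$, the expansions \eqref{eq:H} and \eqref{eq:em} are equivalent in both settings.
\end{proof}

In terms of the counting function, the condition $\beta_2>\beta_1/2$ of \cite[Corollary~4]{AB} is replaced as follows.

\begin{corollary}\label{cor:count}
Let $M(\theta)=\kappa_1\theta^{-\beta_1}+\kappa_2\theta^{-\beta_2}+o(\theta^{-\beta_2})$, with $\kappa_1>0$ and $0<\beta_2<\beta_1$. A progressive code with
\[
\ln(2)L(\eps)=\frac{\kappa_1}{\beta_1}\eps^{-\beta_1}+\frac{\kappa_2}{\beta_2}\eps^{-\beta_2}+o(\eps^{-\beta_2})
\]
exists if and only if $\beta_2>\beta_1/5$.
\end{corollary}

\begin{proof}
The right-hand side is the expansion of $V$. Apply Lemma~\ref{lem:crude}(ii) if $\beta_2>3\beta_1/5$, and Theorem~\ref{thm:main} otherwise.
\end{proof}

\section{Applications}

We consider unit balls of Sobolev spaces, with errors measured in $L^2$. On an interval, the fifth-root term is the second term of the optimal length function. In the plane, a case excluded from the two-term formula in \cite{AB}, progressive codes still attain the boundary term.

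\begin{theorem}
\emph{(i)} Let $k\in\N^*$ and equip $W_0^{k,2}(0,2\pi)$ with the norm $(\|f\|_2^2+\|f^{(k)}\|_2^2)^{1/2}$. A progressive code for its unit ball satisfying
\[
\ln(2)L(\eps)\le2k\,\eps^{-1/k}+c\,(2k\pi^4)^{1/5}\eps^{-1/(5k)}\quad\text{for all small }\eps
\]
exists if $c>c_*$, and does not exist if $c<c_*$.

\emph{(ii)} Let $\Omega\subset\R^2$ be a smooth bounded domain, of area $|\Omega|$ and perimeter $|\partial\Omega|$, whose periodic billiard trajectories have measure zero. The unit ball of $W_0^{1,2}(\Omega)$, normed by $(\|f\|_2^2+\|\nabla f\|_2^2)^{1/2}$, has a progressive code with
\[
\ln(2)L(\eps)=\frac{|\Omega|}{8\pi}\,\eps^{-2}-\frac{|\partial\Omega|}{4\pi}\,\eps^{-1}+o(\eps^{-1}).
\]
Its metric entropy, in nats, has the same expansion.
\end{theorem}

\begin{proof}
The unit ball of the periodic Sobolev space has semi-axes $(1+j^{2k})^{-1/2}$, $j\in\mathbb Z$, and $W_0^{k,2}$ has codimension $k$ in that space. The min-max principle gives $M(\theta)=2\theta^{-1/k}+O(1)$. Hence $V(\eps)=2k\eps^{-1/k}+O(\ln(1/\eps))$, and (i) follows from Theorem~\ref{thm:main}.

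In (ii), the semi-axes are $(1+\Lambda_n)^{-1/2}$, where the $\Lambda_n$ are the Dirichlet eigenvalues of $\Omega$. Ivrii's theorem \cite{Ivrii} states that $4\pi\,\#\{n\mid\Lambda_n\le\Lambda\}=|\Omega|\Lambda-|\partial\Omega|\sqrt\Lambda+o(\sqrt\Lambda)$. Apply Corollary~\ref{cor:count} with $\beta_1=2$ and $\beta_2=1$, and then \eqref{eq:vol}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{A} T.~Allard, Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem, arXiv:2510.22441.
\bibitem{AB} T.~Allard and H.~B\"olcskei, Entropy of compact operators with applications to Landau-Pollak-Slepian theory and Sobolev spaces, arXiv preprint, 2024.
\bibitem{AB2} T.~Allard and H.~B\"olcskei, Metric entropy of ellipsoids in Banach spaces: Techniques and precise asymptotics, arXiv:2504.18321.
\bibitem{Anderson} T.~W.~Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955).
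\bibitem{CS} B.~Carl and I.~Stephani, \emph{Entropy, Compactness and the Approximation of Operators}, Cambridge University Press, 1990.
\bibitem{CDDD} A.~Cohen, W.~Dahmen, I.~Daubechies, and R.~DeVore, Tree approximation and optimal encoding, \emph{Appl. Comput. Harmon. Anal.} 11 (2001).
\bibitem{DPP} I.~Dumer, M.~S.~Pinsker, and V.~V.~Prelov, On coverings of ellipsoids in Euclidean spaces, \emph{IEEE Trans. Inform. Theory} 50 (2004).
\bibitem{EC} W.~H.~R.~Equitz and T.~M.~Cover, Successive refinement of information, \emph{IEEE Trans. Inform. Theory} 37 (1991).
\bibitem{FZ} M.~Fang and O.~Zeitouni, Consistent minimal displacement of branching random walks, arXiv:0912.1392.
\bibitem{Feller} W.~Feller, The asymptotic distribution of the range of sums of independent random variables, \emph{Ann. Math. Statist.} 22 (1951).
\bibitem{Ivrii} V.~Ivrii, Second term of the spectral asymptotic expansion of the Laplace-Beltrami operator on manifolds with boundary, \emph{Funct. Anal. Appl.} 14 (1980).
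\bibitem{Jaffuel} B.~Jaffuel, The critical barrier for the survival of branching random walk with absorption, arXiv:0911.2227.
\bibitem{Kesten} H.~Kesten, Branching Brownian motion with absorption, \emph{Stochastic Process. Appl.} 7 (1978).
\bibitem{LS} S.~P.~Lalley and T.~Sellke, Hyperbolic branching Brownian motion, \emph{Probab. Theory Related Fields} 108 (1997).
\bibitem{Mallein} B.~Mallein, Branching random walk with selection at critical rate, arXiv:1502.07390.
\bibitem{NIW} A.~No, A.~Ingber, and T.~Weissman, Strong successive refinability and rate-distortion-complexity tradeoff, arXiv:1506.03407.
\bibitem{NW} A.~No and T.~Weissman, Rateless lossy compression via the extremes, arXiv:1406.6730.
\bibitem{Rogers} C.~A.~Rogers, Covering a sphere with spheres, \emph{Mathematika} 10 (1963).
\end{thebibliography}

\appendix
\section*{Appendix}

We begin with the obstruction behind the lower bound. Its proof uses two classical facts. Anderson's inequality \cite{Anderson} states that $\PP(Z+a\in S)\le\PP(Z\in S)$ for a centered Gaussian vector $Z$, any vector $a$, and any symmetric convex set $S$. Further, if $W$ is a Brownian motion of variance $2t$ at time $t$, its range $\max W-\min W$ on $[0,\Theta]$ has a continuous distribution and, by \cite{Feller},
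\begin{equation}\label{eq:range}
\ln\PP\Big(\max_{[0,\Theta]}W-\min_{[0,\Theta]}W\le v\Big)\sim-\frac{\pi^2\Theta}{v^2},\qquad\Theta/v^2\to\infty.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $g$ and $\omega>0$ be continuous on $[t_-,t_+]$, and let $\zeta>0$. Assume that $\omega(t_+)\le\zeta$ and that $\omega(t)+\int_{t_-}^t\omega^{-2}\ge g(t)+3\zeta$ for all $t$. Let $(N,\rho,\xi)\in\N^*\times(0,\infty)^2$ run through a sequence with $N\to\infty$, $\ln N=o(\rho)$, and $\rho^3=o(N)$. For $N$ large, no progressive code satisfies \eqref{eq:budget} at all the levels $\theta=\xi\exp(-\rho^3t/(\pi^2N))$, $t\in[t_-,t_+]$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $\eta\int_{t_-}^{t_+}\omega^{-2}\le\zeta$. By \eqref{eq:range}, we can fix first $\Theta$ and then $m\in\N^*$ so large that, with $a=\Theta/m$,
\begin{equation}\label{eq:discrete}
\PP\Big(\max_{0\le i,j\le m}|W(ia)-W(ja)|\le v\Big)\le\frac12e^{-(1-\eta)\pi^2\Theta/v^2}
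\end{equation}
for all values $v$ of $\omega$. Here the convergence as $m\to\infty$ is uniform in $v$ because the limiting distribution is continuous.

Suppose that the code exists, and rescale so that $\xi^2=N$. Let $t_k=t_-+k\pi^2a/\rho$ for $0\le k\le K$, where $K=O(\rho)$ is maximal subject to $t_K\le t_+$. The corresponding levels $\theta_k$ satisfy
\[
\theta_k^2=(1+o(1))N,\qquad\theta_{k-1}^2-\theta_k^2=(2+o(1))a\rho^2.
\]
Let $E=\E\cap\R^N$ be the section by the first $N$ coordinates. We cover $E$ by measurable sets of total volume $o(\operatorname{vol}E)$, which is impossible. All estimates below are uniform in the indices and words involved.

\emph{The covering.} Through its prefixes, a word of $L(\theta_k)$ bits determines decoder outputs for the accuracies $\theta_0,\dots,\theta_k$. Let $y_0,\dots,y_k$ be their projections onto $\R^N$. Put $z_j=y_j-y_{j-1}$, let $\Pi_j$ be the orthogonal projection onto the span of $z_1,\dots,z_j$, with $\Pi_0=0$, and set
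\[
S_j(x)=\tfrac12\big(\theta_j^2-|x-y_j|^2\big).
\]
Call $x\in\R^N$ \emph{typical at $j$} if
\[
0\le S_j(x)\le\rho\,\omega(t_j)\quad\text{and}\quad|\Pi_j(x-y_j)|\le\rho^{3/4}.
\]
Let $\sigma_k=\rho\,\omega(t_k)$ for $k<K$, and $\sigma_K=0$. Then $\sigma_k\ge\rho(\omega(t_k)-\zeta-o(1))$ for all $k$. To the word we attach the sets
\begin{align*}
U&=\{x\mid S_k(x)\ge0,\ |\Pi_k(x-y_k)|>\rho^{3/4}\},\\
U'&=\{x\mid S_k(x)\ge\sigma_k,\ x\text{ is typical at every }j<k\}.
\end{align*}
These sets, over all $k\le K$ and all words, cover $E$. Indeed, along the bit sequence of $x\in E$ all $S_j(x)$ are non-negative, and we take for $k$ the first index at which $x$ is not typical, or $K$ if there is none.

Let $\nu$ be the Gaussian measure with mean $y_k$ and covariance $(\theta_k^2/N)\,\mathrm{Id}$. Its density is $(2\pi e\theta_k^2/N)^{-N/2}\exp(NS_k/\theta_k^2)$. The unit ball of $\R^N$ has volume $(2\pi e/N)^{N/2}e^{O(\ln N)}$. Hence \eqref{eq:budget} gives, for measurable $B\subseteq\{S_k\ge\sigma\}$ and $0\le\sigma=O(\rho)$,
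\begin{equation}\label{eq:count}
2^{L(\theta_k)}\frac{\operatorname{vol}B}{\operatorname{vol}E}\le\nu(B)\exp\big(\rho g(t_k)-\sigma+o(\rho)\big).
\end{equation}
As $\Pi_k$ has rank $O(\rho)$, the bound $\PP(\chi_d^2\ge y)\le2^{d/2}e^{-y/4}$ yields $\nu(U)\le\exp(O(\rho)-\rho^{3/2}/8)$. So the sets $U$ have total volume $o(\operatorname{vol}E)$.

\emph{The increments are nearly orthogonal.} Suppose that $U'$ contains a point $x$, and let $1\le j<k$. From $z_j=(x-y_{j-1})-(x-y_j)$ we get $|\Pi_{j-1}z_j|\le2\rho^{3/4}$. Moreover,
\[
|z_j|^2+2\langle\Pi_j(x-y_j),z_j\rangle=|x-y_{j-1}|^2-|x-y_j|^2=(2+o(1))a\rho^2,
\]
so $|z_j|^2=(2+o(1))a\rho^2$. Since $m$ is fixed, it follows that whenever $i+m<k$, the vectors $(\mathrm{Id}-\Pi_i)z_j$, $i<j\le i+m$, have Gram matrix $2a\rho^2(\mathrm{Id}+o(1))$.

\emph{The measure of $U'$.} Now let $x$ have law $\nu$. The difference $S_j(x)-S_{j-1}(x)$ equals $\langle x,z_j\rangle$ plus a constant. For $i=0,m,2m,\dots$ with $i+m<k$, consider the event
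\[
G_i=\Big\{\max_{i\le j,l\le i+m}|S_j-S_l|\le\rho\max_{i\le j\le i+m}\omega(t_j)\Big\}.
\]
It contains $U'$, depends only on $\Pi_{i+m}x$, and is a symmetric convex condition on the $m$ successive differences. Conditionally on $\Pi_ix$, these differences are Gaussian with covariance $2a\rho^2(\mathrm{Id}+o(1))$. Anderson's inequality and \eqref{eq:discrete} therefore give, for large $N$,
\[
\nu(G_i\mid\Pi_ix)\le\exp\big(-(1-\eta)\pi^2\Theta/\omega(t_i)^2\big).
\]
Multiplying these bounds and using $t_{i+m}-t_i=\pi^2\Theta/\rho$, we obtain
\[
\nu(U')\le\exp\Big(-\rho\int_{t_-}^{t_k}\omega^{-2}+\zeta\rho+o(\rho)\Big).
\]
By \eqref{eq:count}, the sets $U'$ belonging to a fixed $k$ have total volume at most $\operatorname{vol}E$ times
\[
\exp\Big(\rho\Big[g(t_k)-\omega(t_k)-\int_{t_-}^{t_k}\omega^{-2}+2\zeta+o(1)\Big]\Big)\le e^{-(\zeta-o(1))\rho}.
\]
Summation over the $O(\rho)$ values of $k$ gives the contradiction.
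\end{proof}

The codes are assembled from two random constructions. The first follows the random covering method of Rogers \cite{Rogers}, with centers drawn from a scale mixture of the Gaussian distributions used in rate-distortion theory.

\begin{lemma}\label{lem:ell}
Let $a_1,\dots,a_n\ge1$ and $v=\sum_i\ln a_i$. The ellipsoid in $\R^n$ with semi-axes $a_i$ can be covered by at most $\exp(v+C\ln(2+n+v))$ unit balls, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\Gamma=e^{2/n}\operatorname{diag}(a_i)$. It suffices to cover $\{\Gamma u\mid|u|\le1\}$ by balls of radius $1+2/n$. Let $\sigma$ be uniform on $[0,9\sqrt n]$ and, given $\sigma$, let $Y$ be centered Gaussian with covariance $\sigma^2(\Gamma^2-\mathrm{Id})$. Fix $|u|\le1$ and put
\[
Z_\sigma=\Gamma^{-1}u+\sigma(\mathrm{Id}-\Gamma^{-2})^{1/2}G,
\]
with $G$ standard Gaussian and independent of $\sigma$. Completing the square shows that, given $\sigma$, the density of $\Gamma u-Y$ at $z$ is that of $Z_\sigma$ multiplied by $(\det\Gamma)^{-1}\exp((|z|^2-|u|^2)/(2\sigma^2))$. Hence
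\[
\PP(|\Gamma u-Y|\le1+1/n)\ge(\det\Gamma)^{-1}\,\PP(1\le|Z_\sigma|\le1+1/n).
\]
With probability at least $1/3$, we have $1/2\le|G|\le2\sqrt n$. On this event, $\sigma\mapsto|Z_\sigma|$ is $2\sqrt n$-Lipschitz and at most $1$ at $\sigma=0$. It is at least $2$ at $\sigma=9\sqrt n$, because $1-e^{-4/n}\ge1/(2n)$. So it lies in $[1,1+1/n]$ on a set of measure at least $1/(2n^{3/2})$, and the last probability is at least $1/(54n^2)$.

By volume comparison, the ellipsoid has a $1/n$-net of $J\le(3n)^n\det\Gamma$ of its points. With positive probability, $\lceil54n^2(1+\ln J)\det\Gamma\rceil$ independent copies of $Y$ come within $1+1/n$ of every net point. They are the required centers.
\end{proof}

The second construction refines a ball bit by bit. It uses Brownian motion in hyperbolic space with branching at fixed times, a variant of the process studied in \cite{LS}.

\begin{lemma}\label{lem:ball}
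Let $n,w,\tau\in\N^*$ and $X=\pi^2\tau/w^2+C\ln(n+w+\tau)$, with $C$ a suitable absolute constant. The unit ball of $\R^n$ can be encoded by words of a common length, at most $\tau+X$ nats, with the following property. For every $t\in[0,\tau]$, the error is at most $e^{-t/n}$ whenever at least $t+w+X$ nats, or the entire word, have been read.
\end{lemma}

\begin{proof}
Let $(Y_t,r_t)$ be the diffusion on $\R^n\times(0,\infty)$ started at $(0,1)$ with generator
\[
n^{-2}\big[r^2(\Delta_y+\partial_r^2)-(n-1)r\partial_r\big].
\]
Fix $|x|\le1$. The Poisson kernel $f(y,r)=(r/(r^2+|x-y|^2))^n$ is annihilated by this generator and satisfies $r|\nabla\ln f|=n$. Thus $\Lambda_t=f(Y_t,r_t)/f(0,1)$ is an exponential martingale whose logarithm has quadratic variation $2t$. From $r^2+|x-y|^2\ge2r|x-y|$ and $f(0,1)\ge2^{-n}$ we get
\begin{equation}\label{eq:poisson}
|x-Y_t|\le\Lambda_t^{-1/n}.
\end{equation}
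Put $t_k=k\ln(2)$ and $m=\lceil(\tau+2)/\ln(2)\rceil$. By Girsanov's theorem, under the measure $\mathbb Q$ with density $\Lambda_{t_m}$, the process $S_t=t-\ln\Lambda_t$ is a Brownian motion of variance $2t$. Let
\[
G=\{-1<S_t<w\text{ for all }t\le t_m,\text{ and }S_{t_m}<1\},\qquad q=\mathbb Q(G).
\]
For each $z\in(0,1)$, the event $G$ occurs if $z+S$ stays in $(0,w)$ and ends in $(0,1)$. Integrate over $z$ and expand the Dirichlet heat kernel of $(0,w)$ in eigenfunctions. All terms are non-negative, and the first gives
\[
q\ge e^{-\pi^2t_m/w^2}\,\frac2w\Big(\int_0^1\sin\frac{\pi z}w\,dz\Big)^2\ge\frac{e^{-\pi^2t_m/w^2}}{2w^3}.
\]

Form a random binary tree of depth $m$ by running, from every node, two independent continuations of the diffusion for time $\ln(2)$. Let $Z$ be the average of $\Lambda_{t_m}\mathbf 1_G$ over the leaves, so that $\mathbb EZ=q$. The conditional expectation $\phi_k$ of $\Lambda_{t_m}\mathbf 1_G$ given the path up to time $t_k$ satisfies
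\[
\phi_k\le\Lambda_{t_k}\mathbf 1_{\{S_{t_k}>-1\}}\le e\,2^k.
\]
At most a fraction $2^{-k}$ of the pairs of leaves have their last common ancestor at depth $k$. Hence $\mathbb EZ^2\le\sum_{k=0}^m2^{-k}\mathbb E\phi_k^2\le e(m+1)q$. By the Cauchy-Schwarz inequality, some branch satisfies $G$ with probability at least $q/(e(m+1))$.

Take a net of the unit ball with mesh $e^{-t_m/n}/n$ and $J\le(3n)^ne^{t_m}$ points. Some realization of $\lceil e(m+1)(1+\ln J)/q\rceil$ independent trees contains, for each net point, a branch satisfying its event $G$. The encoder takes a nearest net point and sends the index of the tree, which needs $\pi^2\tau/w^2+O(\ln(n+w+\tau))$ nats, followed by the $m$ bits of the branch. After $k$ of these bits, the decoder outputs $Y_{t_k}$. By \eqref{eq:poisson}, the error is at most $e^{(w+1-t_k)/n}$, and at the end it is at most $e^{(2-t_m)/n}\le e^{-\tau/n}$.
\end{proof}

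\begin{lemma}\label{lem:stages}
Assume $\lambda_1=1$ and $M(\theta)\le C\theta^{-A}$ for some $A>0$. There is a decoder, depending only on $T$, with the following property. For every $x\in\E$ and every choice of $p$, $(\theta_j)$, and $(w_j)$ as in \eqref{eq:RD} and \eqref{eq:X}, there is a bit sequence such that, for all $j$ and all $\theta\in[\theta_{j+1},\theta_j]$, the squared error is at most $D(\theta)^2+\theta^{A+2}$ whenever at least $R(\theta)+X_j$ nats have been read.
\end{lemma}

\begin{proof}
Integer parameters $l$ are sent in a self-delimiting code of length $O(\ln(2+|l|))$. The decoder starts with the output $0$, and the first bit indicates whether $x=0$. For $x\ne0$, put
\[
n(\theta)=\#\{i\mid\mu_i\ge\theta\}\le M(\theta),\qquad h(\theta)^2=\sum_{i\le n(\theta)}x_i^2/\mu_i^2\le4,
\]
so that $D(\theta)^2=\theta^2h(\theta)^2+\sum_{i>n(\theta)}x_i^2$. Let $\bar\theta$ be the largest $\theta\le1$ with $h(\theta)^2\ge\theta^{A+2}$. This inequality persists for all $\theta\le\bar\theta$, whereas
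\begin{equation}\label{eq:early}
\|x\|^2\le h(\theta)^2+D(\theta)^2\le\theta^{A+2}+D(\theta)^2\qquad\text{for }\bar\theta<\theta\le1.
\end{equation}

\emph{Describing a block.} Suppose that $d$ consecutive coordinates satisfy $\mu_i\ge\theta$ and $\sum x_i^2/\mu_i^2\le g^2$, where $|\ln g|=O(\ln(3/\theta))$. Send the endpoints of the block and the minimum of $p$ and its last index. These determine the $\mu_i$ on the block. Round $g$ up and $\theta g$ down to integer powers of $e^{1/d}$, and send the two exponents. Lemma~\ref{lem:ell} then describes the block to within $\theta g$. The total length is at most $\sum\ln(\mu_i/\theta)+C\ln(3/\theta)$ nats, the sum being over the block.

Say that the decoder is \emph{at level $\theta$} if its output vanishes beyond the first $n(\theta)$ coordinates and its error on those coordinates is at most $\theta h(\theta)$. The total error is then at most $D(\theta)$. The encoder first describes the block $i\le n(\bar\theta)$ with $g=h(\bar\theta)$. This reaches level $\bar\theta$ in $R(\bar\theta)+C\ln(3/\bar\theta)$ nats. It then passes through the levels $\theta_j<\bar\theta$ in turn.

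\emph{One step.} Consider the step from $\vartheta=\min\{\theta_j,\bar\theta\}$ to $\theta'=\theta_{j+1}$, and write $n=n(\vartheta)$, $h=h(\vartheta)$, and $h'=h(\theta')$. First describe the block $n<i\le n(\theta')$, if it is non-empty, to within $\theta'g$, where
\[
g^2=h'^2-h^2+h^2/(2n).
\]
Next, round $\vartheta h$ up to an integer power $r$ of $e^{1/n}$, and set
\[
\tau=\lceil n\ln(\vartheta/\theta')\rceil+2,\qquad w=\min\{\lceil w_j\rceil,\tau\}.
\]
Send these parameters, and apply Lemma~\ref{lem:ball} to the error vector in the first $n$ coordinates, divided by $r$. The quantity $X$ in that lemma is at most $\pi^2M(\theta_j)\Delta_j/w_j^2+C\ln(3/\theta_j)$.

Let $\theta\in[\theta',\vartheta]$. Once the guarantee of Lemma~\ref{lem:ball} for $t=n\ln(\vartheta/\theta)+2$ applies, the squared error in the first $n(\theta')$ coordinates is at most
\[
\theta^2h^2e^{-2/n}+\theta'^2g^2\le\theta^2h^2+\theta'^2(h'^2-h^2),
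\]
since $e^{-2/n}+1/(2n)\le1$. Hence the total error is at most $D(\theta)$, and the step ends at level $\theta'$. The decoder keeps its previous output until the guarantee for $t=2$ applies. As $D$ is non-decreasing, each error bound remains valid at all later times.

The volume terms $n\ln(\vartheta/\theta')$ and $\sum_{n<i\le n(\theta')}\ln(\mu_i/\theta')$ of a completed step add up to $R(\theta')-R(\vartheta)$. Within a step, the second of them is at most $F_j$, and $R(\theta)\ge R(\vartheta)+n\ln(\vartheta/\theta)$. Adding the lengths proves the claim for $\theta\le\bar\theta$. The error never exceeds $\|x\|$, because $D\le\|x\|$, so \eqref{eq:early} settles the case $\theta>\bar\theta$.
\end{proof}

\begin{lemma}\label{lem:crude}
\emph{(i)} If $M(\theta)\le C\theta^{-A}$, then $\ln(2)H(\eps;T)\le V(\eps)+O(\ln(1/\eps))$.

\emph{(ii)} If $M(\theta)\sim\kappa_1\theta^{-A}$ with $\kappa_1,A>0$, then some progressive code satisfies $\ln(2)L\le V+O(V^{1/3}\ln V)$.
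\end{lemma}

\begin{proof}
Normalize $\lambda_1=1$ and take $p=\infty$, so that $R=V$ and $D(\theta)\le\theta$. For $\theta=\eps\exp(-\eps^A)$, we have $\theta^2+\theta^{A+2}\le\eps^2$ and $V(\theta)\le V(\eps)+C$.

For (i), use the notation of the preceding proof. If $\theta>\bar\theta$, then $\|x\|\le\eps$ by \eqref{eq:early}. Otherwise, a single block description reaches level $\theta$ in at most $V(\theta)+C\ln(3/\theta)$ nats. Counting the words of at most this length gives the bound.

For (ii), take as levels the numbers $l^{-3/A}$, $\lambda_{l^3}$, and $e^{-l}$, $l\in\N^*$, in decreasing order and without repetitions. With $M_j=M(\theta_j)$, we have $j=O(M_j^{1/3})$ and $\Delta_j=O(M_j^{-1/3})$. Only $O(M_j^{2/3})$ eigenvalues lie strictly between $\theta_{j+1}$ and $\theta_j$, so $F_j=O(M_j^{1/3})$. The choice $w_j=M_j^{1/3}$ gives $X_j=O(M_j^{1/3}\ln(2M_j))$, and Lemma~\ref{lem:stages} applies.
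\end{proof}

The last lemma shows that, for a suitable $p$, each element of $\E$ leaves nats to spare at all levels except those near a single level $\xi$.

\begin{lemma}\label{lem:slack}
Let $T$ have regular spectrum, let $\lambda_1=1$, and let $0<\delta<1/4$. There are $s_0\in(0,\delta]$ and $c_0>0$ such that every $x\in\E$ admits $p\in\N^*$ and $\xi\in(0,1]$ with the following properties. In the notation \eqref{eq:scale} and \eqref{eq:RD}, put $s=\ln(\xi/\theta)$ and
\[
\Sigma(\theta)=V(\theta)-R(\theta)+\frac{M(\theta)}2\Big(1-\frac{D(\theta)^2}{\theta^2}\Big).
\]
Then $D(\theta)^2\le(1+\delta)\theta^2$ and, as $\theta\to0$, uniformly in $x$,
\[
\Sigma(\theta)\ge\begin{cases}(1-2\delta)\beta Ns^2/2-o(N^{1/5}),&|s|\le s_0,\\ c_0M(\theta),&|s|\ge s_0.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $b=(1-\delta)\beta/2$. Fix $\gamma\in(0,\delta]$, sufficiently small in terms of $\delta$ and $\beta$, and put $c_\gamma=\frac\gamma4(e^{-\beta\gamma/2}-e^{-\beta\gamma})$. Choose $\eta>0$ such that $3\eta\le\min\{\delta,c_\gamma\}$ and $s_0\coloneqq\frac12\ln(1+\eta/b)\le\gamma$.

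Write $u_i=x_i/\lambda_i$ and $U(n)=\sum_{i>n}u_i^2$. Among the $n\ge1$ with $U(n)\le\eta$, let $p$ maximize
\[
\frac{\lambda_n^2}{1+U(n)/b},
\]
and let $\xi^2$ be the maximum. It exists because $U(n)$ and $\lambda_n$ tend to zero. Directly from \eqref{eq:RD},
\begin{equation}\label{eq:easy}
D(\theta)^2\le(1+3\eta)\theta^2,\qquad V(\theta)-R(\theta)=\int_\theta^{2\theta}(M(y)-p)_+\frac{dy}y.
\end{equation}

For $0<y\le1$, put $G(y)=\sum_{\lambda_i^2<y}u_i^2=U(M(\sqrt y))$. Maximality gives $G(y)\ge\min\{\eta,b(y/\xi^2-1)\}$. Set $r=\theta^2/\xi^2=e^{-2s}$ and $r_*=\lambda_p^2/\xi^2=1+U(p)/b$, so that $1\le r_*\le e^{2s_0}$. For $\lambda_p\le\theta\le1$,
\begin{equation}\label{eq:above}
D(\theta)^2=\sum_i\min\{\theta,\lambda_i\}^2u_i^2\le\theta^2-\int_0^{\theta^2}G(y)\,dy.
\end{equation}
For $\theta\le\lambda_p$,
\[
D(\theta)^2\le\theta^2(1-U(p))+\sum_{i>p}x_i^2=\theta^2+(\lambda_p^2-\theta^2)U(p)-\int_0^{\lambda_p^2}G(y)\,dy.
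\]
Inserting the lower bound on $G$ and $U(p)=b(r_*-1)$, we find in both cases that
\begin{equation}\label{eq:parabola}
\frac{D(\theta)^2}{\xi^2}\le r-\frac b2(r-1)^2+\frac b2(r_*-r)_+^2\qquad\text{for }s\ge-s_0.
\end{equation}

\emph{The range $-s_0\le s\le\gamma$.} Put $d=\ln_+(\lambda_p/\theta)\le2\gamma<\ln(2)$. For small $\theta$, we have $M(\theta)=(1+O(\gamma))N$. By \eqref{eq:parabola},
\[
\frac{M(\theta)}2\Big(1-\frac{D(\theta)^2}{\theta^2}\Big)\ge(1-\delta)\frac{\beta N}2\big[(1-C\gamma)s^2-(1+C\gamma)d^2\big],
\]
where $C$ depends only on $\beta$. As $p\le M(\lambda_p)$, equations \eqref{eq:easy} and \eqref{eq:local} give
\[
V(\theta)-R(\theta)\ge\int_0^d\big(M(\lambda_pe^{-y})-M(\lambda_p)\big)dy\ge(1-C\gamma)\frac{\beta Nd^2}2-o(N^{3/5})\,d.
\]
Here $o(N^{3/5})\,d\le\gamma Nd^2+o(N^{1/5})$. Add the two estimates. For $\gamma$ small enough, the coefficient of $d^2$ is non-negative and that of $s^2$ is at least $(1-2\delta)\beta N/2$. This proves the first bound on $\Sigma$, and also the second for $s_0\le s\le\gamma$.

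\emph{The range $s\le-s_0$.} Now $\theta\ge\lambda_p$ and
\[
\int_1^r\min\{\eta,b(y-1)\}\,dy\ge\frac\eta2(r-1)\ge\frac\eta2(1-e^{-2s_0})\,r.
\]
By \eqref{eq:above}, $\Sigma(\theta)\ge\frac\eta4(1-e^{-2s_0})M(\theta)$.

\emph{The range $s\ge\gamma$.} Here $p\le M(\xi)\le M(\theta e^\gamma)$. For small $\theta$, \eqref{eq:easy} and \eqref{eq:reg} yield
\[
V(\theta)-R(\theta)\ge\frac\gamma2\big(M(\theta e^{\gamma/2})-M(\theta e^\gamma)\big)\ge c_\gamma M(\theta).
\]
Therefore $\Sigma(\theta)\ge(c_\gamma-3\eta/2)M(\theta)\ge c_\gamma M(\theta)/2$, which completes the proof.
\end{proof}

\end{document}
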